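# WHICH MULTIPLIER DOES MOREAU–YOSIDA REGULARIZATION SELECT WHEN CONTROL AND STATE CONSTRAINTS OVERLAP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of the Poisson equation in a smooth planar domain is considered, with nonnegative bounded controls and an upper bound on the state. It is shown that, for $C^\infty$ data satisfying Slater's condition, the cluster points of the Moreau–Yosida multipliers can fill a segment. Next, a smooth nondegenerate contact region is studied which coincides with the active set of the lower control bound. If the desired state dominates the state bound there, the whole family of multipliers converges strongly in $L^2$. The limit carries no line measure and is determined by a constrained plate problem. If the sign constraints of that problem are strictly inactive, the limit is harmonic in the contact region, and the errors in the control and the multiplier have the exact orders $\gamma^{-5/6}$ and $\gamma^{-1/6}$ in the penalty parameter $\gamma$. In that case the primal-dual semismooth Newton method, started on the path at a large $\gamma$, needs only one step per geometric increase of $\gamma$ to retain the order $\gamma^{-5/6}$.

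**Key words.** Moreau–Yosida regularization, nonunique multipliers, path-following, pointwise state constraints, semismooth Newton method

**AMS subject classifications.** 49K20, 49M15, 49N60, 65K05

## 1. Introduction

Multipliers for pointwise state constraints are in general measures [3]. For a smooth contact region, and without control constraints, Bergounioux and Kunisch [2] showed that the multiplier consists of a density in the region and a measure on its boundary. Function-valued multipliers are known for mixed control-state constraints [13].

Moreau–Yosida regularization replaces the state constraint by a quadratic penalty with weight $\gamma$. The resulting problems are solved by semismooth Newton methods [7, 11] inside a path-following loop [8]. The local convergence theorems in [8, 11] are for fixed $\gamma$, and the a priori bounds on the control error in [6, 10] have order at most $1/2$ in $\gamma^{-1}$. Growth of the iteration counts of active set methods under mesh refinement is studied in [12].

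Hintermüller and Kunisch [9] treat independent constraints on the control and the state. Their multipliers converge along a subsequence, whereas the whole family converges if there are no control constraints [9, Theorem 2.1 and Remark 2.1]. In their first numerical test the two active sets overlap, and they point out that the two bounds satisfy the state equation on the overlap. This situation arises for every plateau of a temperature that is controlled by heating and bounded by a constant. The multiplier is then typically not unique. We ask: *is the passage to a subsequence necessary, and which multiplier is selected when the active sets overlap?*

We answer this for distributed Poisson control in smooth planar domains. The subsequence is necessary, even for $C^\infty$ data (Theorem 2.1). Now suppose that the overlap is a smooth nondegenerate contact region, as specified in (A1) below, and that one of the sign conditions (A2), (A3) holds. Then the whole family converges in $L^2$, and the boundary measure of [2] does not appear in the limit (Theorem 2.2). Under (A1) and (A3) the control error has the exact order $\gamma^{-5/6}$ (Theorem 3.1), and primal-dual Newton continuation converges uniformly for large $\gamma$ (Theorem 4.1). If all three hypotheses hold, the control constraints do not affect the optimal solution. Nevertheless, omitting them lowers the order from $5/6$ to at most $1/2$ (Proposition 3.1).

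Two ingredients are borrowed. That Tikhonov regularization selects the solution of least norm is classical [1]; we apply this to the dual problem once an $L^2$ multiplier has been constructed. The alternating wells in our counterexample follow an idea used for zero-temperature limits of Gibbs measures [4]. Ill-behaved central paths in finite dimensions are constructed in [5].

Section 2 deals with divergence and selection, section 3 with rates, and section 4 with Newton's method. An interpolation inequality is proved in the appendix.

## 2. Moreau–Yosida regularization and selection of the multiplier

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain and $W=H^2(\Omega)\cap H^1_0(\Omega)$. Let $S$ be the inverse of the Dirichlet operator $-\Delta$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $v^\pm=\max(\pm v,0)$. For constants $\alpha,b>0$ and $y_d,\psi\in C^\infty(\bar\Omega)$ with $\psi>0$ on $\bar\Omega$, consider

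$$\text{minimize }\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad y=Su,\quad 0\le u\le b,\quad y\le\psi. \tag{P}$$

Since $y\ge0$, the last constraint is equivalent to the constraint $|y|\le\psi$ of [9]. The control $u=0$ satisfies Slater's condition. Let $(y^*,u^*)$ be the solution. A *multiplier* is a measure $\lambda\ge0$ supported in $\{y^*=\psi\}$ such that

$$p=S(y_d-y^*-\lambda),\qquad \alpha u^*=\min(\alpha b,p^+).$$

Conversely, these relations certify the optimality of a feasible pair.

The regularized problem replaces $y\le\psi$ by the penalty $\frac\gamma2\|(y-\psi)^+\|^2$. Its solution is characterized by

$$y_\gamma=Su_\gamma,\qquad p_\gamma=S(y_d-y_\gamma-\lambda_\gamma),\qquad \alpha u_\gamma=\min(\alpha b,p_\gamma^+),\qquad \lambda_\gamma=\gamma(y_\gamma-\psi)^+ .$$

As $\gamma\to\infty$, we have $(y_\gamma,u_\gamma)\to(y^*,u^*)$ in $W\times L^2(\Omega)$, the family $\lambda_\gamma$ is bounded in $L^1(\Omega)$, and its weak* cluster points are multipliers [9, Lemma 2.1 and Theorem 2.1]. Throughout, $\varepsilon=1/\gamma$.

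**2.1. Divergence of the multipliers.** Let $\nu_i$ be the normalized arclength measure on the circle $\{|x|=i\}$.

**Theorem 2.1.** *Let $\Omega=\{|x|<4\}$ and $\alpha>0$. There are $b,M>0$ and radial $y_d,\psi\in C^\infty(\bar\Omega)$, with $\psi>0$, such that the set of weak\* cluster points of $\lambda_\gamma$ is*
$$\{M(a\nu_1+(1-a)\nu_2):0\le a\le1\}.$$
*Both $M\nu_1$ and $M\nu_2$ are cluster points along $\gamma=10^\ell$, $\ell\in\mathbb N$. The bound $\psi$ can be chosen arbitrarily close to a constant in $C^\infty(\bar\Omega)$.*

*Proof.* Choose a smooth radial $v$ that vanishes on $\partial\Omega$, is negative for $|x|\le3$, and is positive somewhere. Put $y_d=-\Delta v$ and take $b>\max v/\alpha$. The solution $(y^\circ,u^\circ)$ without state constraint has $u^\circ\neq0$, because the adjoint state for $u=0$ is $v$. Fix $0<\psi_0<y^\circ(0)$ and put $\psi=\psi_0+s$. Here $s\geq 0$ is smooth and radial and vanishes exactly on the two circles.

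States and multipliers are nonnegative, so every adjoint state is at most $v$. Hence $u_\gamma$ and $u^*$ vanish for $|x|\le3$ and stay below $b$. By uniqueness the states are radial. They are therefore constant and maximal on $\{|x|\le3\}$. Moreover $y^*(0)=\psi_0$, since otherwise the state constraint would be inactive and $y^*=y^\circ$. For large $\gamma$ we obtain

$$\lambda_\gamma=\gamma(c_\gamma-s)^+,\qquad c_\gamma=y_\gamma(0)-\psi_0\to0. \tag{2.1}$$

Let $M_\gamma=\int\lambda_\gamma$. For $|x|>3$ we have $S\lambda_\gamma=\frac{M_\gamma}{2\pi}\log\frac4{|x|}$. Every cluster value $M$ of $M_\gamma$ thus satisfies
$$\alpha u^*=\Big(S(y_d-y^*)-\frac M{2\pi}\log\frac4{|x|}\Big)^+\quad\text{for }|x|>3.$$
Since $u^*\ne0$, this determines $M$, and so $M_\gamma\to M$. We have $M>0$, because $u^*\neq u^\circ$.

Let $B$ be smooth and even, with $B=0$ on $[-1,1]$, $0<B\le1$ elsewhere, and $B(\xi)=1$ for $|\xi|\ge2$. With $a_n=e^{-n!}$ define the smooth functions
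$$s_i(\xi)=\sum_{n\ge4,\ n\equiv i\ (\mathrm{mod}\ 2)}a_nB(n!\,\xi),\qquad i=1,2.$$
Choose $s=s_i(|x|-i)$ near the $i$th circle.

Let $n\equiv i\pmod 2$ be large and $c\in[4a_{n+1},a_n]$. Then $s_i\ge c$ for $|\xi|\ge2/n!$, while $s_{3-i}\le c/2$ for $|\xi|\le1/(n-1)!$. Hence only a fraction $O(1/n)$ of $Z(c)=\int(c-s)^+$ is located near the $i$th circle.

The function $Z(c)/c$ is nondecreasing, so $Z(a_n)/Z(4a_{n+1})\to\infty$. Since $\gamma Z(c_\gamma)\to M$, each interval $[4a_{n+1},a_n]$ with large $n$ contains $c_\gamma$ for some $\gamma=10^\ell$. This yields the cluster points $M\nu_1$ and $M\nu_2$. The map $\gamma\mapsto\lambda_\gamma$ is continuous, so all their convex combinations are cluster points. There are no others, because cluster points are radial, have mass $M$, and are supported on the two circles.

Finally, multiplying $s$ by a small positive constant only rescales $c$ in this argument. $\square$

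**2.2. Overlapping active sets.** Put $K=\{y^*=\psi\}$, $D=\Omega\setminus K$, $\Gamma=\partial K$ and $g=y_d-\psi$. Let $t$ be the signed distance to $\Gamma$, positive in $D$, and let $\sigma$ be the arclength on $\Gamma$. Our basic hypothesis is the following.

**(A1)** $K$ is the closure of a nonempty smooth open set $\omega\Subset\Omega$, and $\Delta\psi=0$ in $K$, so that $u^*=0$ there. In $D$ we have $0<u^*<b$. The function $u^*|_D$ is smooth on $\bar D$ and vanishes on $\partial D$ with nowhere vanishing normal derivative.

Put $m=\alpha\,\partial_t(u^*|_D)>0$ on $\Gamma$. We also use two sign conditions.

**(A2)** $g\ge0$ on $K$.

**(A3)** The solution of the clamped plate problem $\Delta(\Delta p+g)=0$ in $\omega$, with $p=0$ and $\partial_tp=m$ on $\Gamma$, satisfies $p<0$ in $\omega$ and $h:=\Delta p+g>0$ on $K$.

Under (A1) and (A2), the measure
$$\lambda_0=g\chi_K\,dx+m\,d\sigma$$
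is a multiplier with adjoint state $\alpha u^*$. It has the form described in [2]. It also shows that $(y^*,u^*)$ remains optimal if the control constraints are dropped.

*Example 1.* Let $\omega\Subset\Omega$ be arbitrary smooth Jordan domains and $\psi=1$. Let $v$ be harmonic in $D$, with $v=0$ on $\Gamma$ and $v=1$ on $\partial\Omega$. Since $D$ is conformally an annulus, $\nabla v\ne0$ on $\bar D$. In $D$ put
$$y^*=1-2v^3+v^4,\qquad u^*=12v(1-v)|\nabla v|^2,\qquad y_d=y^*-\alpha\Delta u^*.$$
Choose $p\in C^\infty(K)$, negative in $\omega$, with $p=0$ and $\partial_tp=m$ on $\Gamma$. By Borel's lemma, its higher normal derivatives can be prescribed so that $y_d:=2-\Delta p$ continues $y_d$ smoothly into $K$. Then $\chi_K$ is a multiplier, and for large $b$ both (A1) and (A3) hold, with $h=1$.

*Example 2.* Let $\omega\Subset\Omega$ be concentric discs. Choose a radial $u^*$ as in (A1), with $\Delta u^*<0$ on $\Gamma$, and let $\psi$ be the constant value of $y^*=Su^*$ on $K$. Define $y_d=y^*-\alpha\Delta u^*$ in $D$. Continue it smoothly and radially into $K$ so that $g\ge0$ is supported near $\Gamma$ and has small integral. Then $h=|K|^{-1}(\int_Kg+\int_\Gamma m)>0$ and $p$ is radially increasing. All three hypotheses hold.

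The limit is described by the problem

$$\begin{cases}\text{minimize }\|\Delta p+g\|_{L^2(\omega)}\text{ over }p\in H^2(\omega)\\ \text{subject to }p=0,\ \partial_tp=m\text{ on }\Gamma,\qquad p\le0,\ \Delta p+g\ge0\text{ in }\omega.\end{cases} \tag{2.2}$$

We shall use the following comparison estimate twice.

**Lemma 2.1.** *Let $0\le\tilde u\le b$, $\tilde y=S\tilde u$, $0\le\mu\in L^2(\Omega)$, and $\tilde p=S(y_d-\tilde y-\mu)$. Then*
$$\alpha\|u_\gamma-\tilde u\|^2+\varepsilon\|\lambda_\gamma-\mu\|^2\le(\tilde p-\alpha\tilde u,u_\gamma-\tilde u)+(\tilde y-\psi-\varepsilon\mu,\lambda_\gamma-\mu).$$

*Proof.* The projection formula, the adjoint equations, and the definition of $\lambda_\gamma$ give, respectively,
$$\begin{aligned}\alpha\|u_\gamma-\tilde u\|^2&\le(p_\gamma-\alpha\tilde u,u_\gamma-\tilde u),\\ (p_\gamma-\tilde p,u_\gamma-\tilde u)&\le-(\lambda_\gamma-\mu,y_\gamma-\tilde y),\\ \varepsilon(\lambda_\gamma-\mu,\lambda_\gamma)&\le(\lambda_\gamma-\mu,y_\gamma-\psi).\end{aligned}$$
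Add these inequalities. $\square$

**Theorem 2.2.** *Let (A1) and at least one of (A2), (A3) hold. Then (2.2) has a unique solution $\bar p$, which we extend by $\alpha u^*$ to $D$. As $\gamma\to\infty$,*
$$\lambda_\gamma\to\bar\lambda:=(\Delta\bar p+g)\chi_K\ \text{ in }L^2(\Omega),\qquad p_\gamma\to\bar p\ \text{ in }W.$$
*Under (A3), $\bar p|_\omega$ is the function specified there, and $\bar\lambda=h\chi_K$.*

*Proof.* By (A1), the adjoint state of any multiplier equals $\alpha u^*$ in $D$ and is nonpositive in $\omega$. If the multiplier is in $L^2$, then its adjoint state is in $W$ and its restriction to $\omega$ is feasible for (2.2). Conversely, a feasible $p$, extended by $\alpha u^*$, lies in $W$ and defines the multiplier $(\Delta p+g)\chi_K$. So (2.2) asks for the multiplier of least $L^2$ norm.

Under (A3), the function given there is feasible. It is optimal because the harmonic function $h$ is orthogonal to $\Delta H^2_0(\omega)$.

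Under (A2), let $\rho=m(\sigma)t$ near $\Gamma$. For small $\eta>0$ put
$$p=\tfrac\eta3\big(((1+\rho/\eta)^+)^3-1\big),$$
extended by $-\eta/3$ to the rest of $\omega$. This function is nonpositive and has the required boundary data. On the set $\{\rho>-\eta\}$,
$$\Delta p=(1+\rho/\eta)\big(2\eta^{-1}|\nabla\rho|^2+(1+\rho/\eta)\Delta\rho\big)\ge0 .$$
Thus $p$ is feasible. In both cases the $L^2$ multipliers form a nonempty closed convex set, whose element of least norm is $\bar\lambda$.

Lemma 2.1 with $\tilde u=u^*$ and $\mu=\bar\lambda$ yields $(\lambda_\gamma,\lambda_\gamma-\bar\lambda)\le0$, and hence $\|\lambda_\gamma\|\le\|\bar\lambda\|$. Every weak cluster point is a multiplier and therefore equals $\bar\lambda$. The norm bound makes the convergence strong, and the convergence of $p_\gamma$ follows. $\square$

*Remark 2.1.* Under (A3), Green's formula gives $\int_\omega hv=\int_\omega gv+\int_\Gamma mv$ for every harmonic $v\in C^\infty(K)$. The regularization thus replaces $g\chi_K\,dx+m\,d\sigma$ by its harmonic Bergman projection.

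## 3. Exact rates of convergence

In this section and the next, (A1) and (A3) are assumed, $\Theta>1$ is fixed, and $\gamma$ is sufficiently large. The constants in $\lesssim$ and $\asymp$ depend only on the data and on $\Theta$. We use the two scales
$$\delta=\gamma^{-1/3},\qquad k=\gamma^{1/4},\qquad\text{so that }\ \delta\ll1/k .$$

**3.1. An approximate solution.** The slack $s=\psi-y^*$ vanishes on $K$ and satisfies $\Delta s=u^*+\Delta\psi$. Near $\Gamma$ in $D$ we therefore have $s=t^3s_0(t,\sigma)$, with $s_0$ smooth and $s_0(0,\sigma)=m/(6\alpha)$. Moreover,

$$s\gtrsim t^3\ \text{ and }\ \bar p=\alpha u^*\gtrsim\operatorname{dist}(\cdot,\partial D)\ \text{ in }D,\qquad -\bar p\gtrsim|t|\ \text{ in }\omega. \tag{3.1}$$

Extend $h$ to $H\in C_c^\infty(\Omega)$ and put
$$\tilde y=y^*+\varepsilon H,\qquad \tilde u=u^*-\varepsilon\Delta H.$$
Since $\Delta H$ vanishes on $K$ and near $\partial\Omega$, (3.1) gives $0\le\tilde u\le b$.

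Apply the implicit function theorem to $H(\delta\xi,\sigma)=\xi^3s_0(\delta\xi,\sigma)$. It shows that
$$\tilde A_\gamma:=\{\tilde y>\psi\}=\{t<\tau_\gamma(\sigma)\},$$
where $\tau_\gamma\asymp\delta$ and every derivative of $\tau_\gamma/\delta$ is bounded uniformly in $\gamma$. Furthermore,

$$\gamma|\tilde y-\psi|\gtrsim\min(1,|t-\tau_\gamma|/\delta)\ \text{ in }\Omega,\qquad \psi-\tilde y\gtrsim t^3\ \text{ for }t\ge1/k. \tag{3.2}$$

The minimum is understood to be $1$ away from $\Gamma$.

**Lemma 3.1.** *For $1\le\theta\le\Theta$ there are $\varphi_\theta\in W$ and $R_\theta$, both vanishing outside $\tilde A_{\gamma/\theta}$, such that*
$$\bar\lambda+\Delta\varphi_\theta=\gamma(\tilde y-\psi)\chi_{\tilde A_{\gamma/\theta}}+R_\theta,\qquad |R_\theta|\lesssim\delta,\qquad|\varphi_\theta|\lesssim\delta^2+\delta t^- .$$
*Moreover, $\mu:=\bar\lambda+\Delta\varphi_1\ge\frac\gamma2(\tilde y-\psi)^+$.*

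*Proof.* Let $\tau=\tau_{\gamma/\theta}$ and $f=\gamma(\tilde y-\psi)=H-\gamma s$. For $0\le t\le\tau$, the function $f$ and each of its $\sigma$-derivatives are uniformly bounded. Let $\zeta(t)$ be a fixed cutoff which equals $1$ near $0$ and is supported in the tubular neighborhood of $\Gamma$. Set
$$\varphi_\theta(t,\sigma)=\zeta(t)\int_{t^+}^{\tau(\sigma)}(t'-t)f(t',\sigma)\,dt'\quad\text{for }t<\tau,$$
and $\varphi_\theta=0$ otherwise. This function is of class $C^{1,1}$.

For $0<t<\tau$ we have $\partial_t^2\varphi_\theta=f$. The other terms of the Laplacian are bounded multiples of $\partial_t\varphi_\theta$, $\partial_\sigma\varphi_\theta$ and $\partial_\sigma^2\varphi_\theta$, and they are $O(\delta)$. For $t\le0$ we have $\varphi_\theta=\zeta(t)(M_1(\sigma)-tM_0(\sigma))$, where $M_j$ and its derivatives are $O(\delta^{j+1})$. Since $f=\bar\lambda$ on $K$, the first assertions follow.

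If $\theta=1$, then $f$ vanishes at $t=\tau$, and the other terms of the Laplacian are $O(\tau-t)$ in the layer. By (3.2) we get $|R_1|\lesssim\delta f$ on all of $\tilde A_\gamma$. $\square$

The corresponding adjoint state is
$$\tilde p_\theta=S(y_d-\tilde y-\bar\lambda-\Delta\varphi_\theta)=\bar p+\varphi_\theta-\varepsilon SH.$$
It satisfies

$$|\tilde p_\theta-\bar p|\lesssim\delta^2+\delta t^-,\qquad\|\tilde p_\theta-\bar p\|_{L^2(D)}\lesssim\delta^{5/2}=\gamma^{-5/6}. \tag{3.3}$$

**3.2. Location of the active sets.** On the strip $T=\{|t|<1/k\}$ we use the mixed norms
$$[v]=\Big\|\sup_{|t|<1/k}|v(t,\cdot)|\Big\|_{L^2(\Gamma)},\qquad \langle v\rangle=\Big\|\int_{-1/k}^{1/k}|v(t,\cdot)|\,dt\Big\|_{L^2(\Gamma)}.$$
A state error $e$ and an adjoint error $r$ are measured by
$$\begin{aligned}N(e,r)={}&k^{3/2}[e]+k\sup_{t<1/k}|e|+\sup_{t\ge1/k}t^{-3/4}|e|\\&+\|r\|_{L^2(\{t>-1/k\})}+k^{-1/2}[r]+k^{-1}\sup_{t>-1/k}|r|+k^{-2}\sup_{t\le-1/k}|t|^{-3/4}|r|.\end{aligned}$$

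We call $(y,p)\in W^2$ *$(\gamma,\Lambda)$-regular* if $p<\alpha b$ and the sets $I=\{p>0\}$ and $A=\{y>\psi\}$ satisfy

$$\begin{gathered}I\,\triangle\,D\subset\{|t|\le\Lambda\gamma^{-7/12}\},\qquad A\,\triangle\,\tilde A_\gamma\subset\{|t-\tau_\gamma|\le\Lambda\gamma^{-5/12}\},\\ \langle\chi_A-\chi_{\tilde A_\gamma}\rangle\le\Lambda\gamma^{-13/24}.\end{gathered} \tag{3.4}$$

Here $\triangle$ is the symmetric difference.

**Lemma 3.2.** *Let $(y,p)\in W^2$, $e=y-\tilde y$ and $r=p-\tilde p_\theta$. Suppose that $N(e,r)\le C_1\gamma^{-5/6}$ and that $\Delta r=e$ in a fixed collar of $\partial\Omega$. Then there is $\Lambda=\Lambda(C_1)$ such that, for large $\gamma$, the pair $(y,p)$ is $(\gamma,\Lambda)$-regular and $|p-\bar p|\le\Lambda\gamma^{-7/12}$ on $T$.*

*Proof.* On $A\,\triangle\,\tilde A_\gamma$ we have $|\tilde y-\psi|\le|e|$. For $t\ge1/k$ this is impossible by (3.2), because $\gamma^{-5/6}\ll k^{-9/4}$. For $t<1/k$ we have $\gamma|e|\lesssim\gamma^{-1/12}$, so (3.2) forces $|t-\tau_\gamma|\lesssim\delta\gamma|e|$. This gives the second inclusion in (3.4), and also
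$$\langle\chi_A-\chi_{\tilde A_\gamma}\rangle\lesssim\delta\gamma[e]\lesssim\gamma^{-13/24}.$$

By (3.3), $|p-\bar p|\lesssim\gamma^{-7/12}$ for $t>-1/k$. For $t\le-1/k$ we have $|p-\bar p|\lesssim\delta|t|^{3/4}\ll|t|$. In a smaller collar of $\partial\Omega$, local elliptic estimates for $\Delta r=e$ show that $p-\bar p$ is $o(1)$ in $C^1$, and it vanishes on $\partial\Omega$. The first inclusion in (3.4) now follows from (3.1). Finally, $p<\alpha b$ because $\max\bar p<\alpha b$. $\square$

**Theorem 3.1.** *Let (A1) and (A3) hold. For large $\gamma$,*
$$\|u_\gamma-u^*\|\asymp\gamma^{-5/6},\qquad\|\lambda_\gamma-\bar\lambda\|\asymp\gamma^{-1/6}.$$
*Moreover, $N(y_\gamma-\tilde y,p_\gamma-\tilde p_1)\lesssim\gamma^{-5/6}$, and $(y_\gamma,p_\gamma)$ is $(\gamma,\Lambda)$-regular with $\Lambda$ independent of $\gamma$.*

*Proof.* We apply Lemma 2.1 to $\tilde u$ and $\mu$. By (3.3), $\|\tilde p_1-\alpha\tilde u\|_{L^2(D)}\lesssim\delta^{5/2}$. On $K$ we have $\tilde u=0\le u_\gamma$, and (3.1) and (3.3) give $\|\tilde p_1^+\|_{L^2(K)}\lesssim\delta^3$. So the first term on the right in Lemma 2.1 is at most $C\delta^{5/2}\|u_\gamma-\tilde u\|$.

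In the second term, the integrand is nonpositive outside $\tilde A_\gamma$. On $\tilde A_\gamma$ we have $\tilde y-\psi-\varepsilon\mu=-\varepsilon R_1$. This term is therefore at most $C\varepsilon\delta\|\lambda_\gamma-\mu\|$. We conclude that

$$\|u_\gamma-\tilde u\|\lesssim\gamma^{-5/6},\qquad\|\lambda_\gamma-\mu\|\lesssim\delta. \tag{3.5}$$

This proves the upper bound for the control. Lemma 3.1 and (3.2) give $\|\mu-\bar\lambda\|\asymp\delta^{1/2}$, which proves both bounds for the multiplier.

Let $e=y_\gamma-\tilde y$ and $r=p_\gamma-\tilde p_1$. By (3.5),
$$\|e\|_{H^2}+k^{-2}\|r\|_{H^2}\lesssim\gamma^{-5/6}.$$
In particular, $p_\gamma<\alpha b$.

On $G=K\cap\{y_\gamma>\psi\}$ we have $e=\varepsilon(\lambda_\gamma-\mu+R_1)$, so $k^2\|e\|_{L^2(G)}\lesssim\gamma^{-5/6}$. On $K\setminus G$ we have $\lambda_\gamma=0$ and $\mu\gtrsim1$. Hence $|K\setminus G|\lesssim\delta^2\ll k^{-2}$.

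On $G'=D\cap\{p_\gamma>0\}$ we have $r=\alpha(u_\gamma-\tilde u)+(\alpha\tilde u-\tilde p_1)$, so $\|r\|_{L^2(G')}\lesssim\gamma^{-5/6}$. Let $D_k$ be the set of points of $D$ at distance at least $1/k$ from $\partial D$. On $D_k\setminus G'$ we have $u_\gamma=0$ and $\tilde u\gtrsim1/k$. Hence $|D_k\setminus G'|\lesssim k^2\gamma^{-5/3}\ll k^{-2}$.

Proposition A.1 now gives $N(e,r)\lesssim\gamma^{-5/6}$. Since $\lambda_\gamma$ and $\mu$ vanish in a fixed collar of $\partial\Omega$, Lemma 3.2 applies.

It remains to bound the control error from below. Let $\zeta=\zeta_0(t/\delta)$, where $\zeta_0\geq 0$ is a fixed nonzero smooth function with compact support, chosen so that $\operatorname{supp}\zeta\subset\{0<t<\tau_\gamma/2\}$. On this support, $\mu\gtrsim1$ and $\bar\lambda=0$. By (3.4), we also have $\alpha(u_\gamma-u^*)=p_\gamma-\bar p$ there. Hence
$$\alpha(u_\gamma-u^*,\Delta\zeta)=(\lambda_\gamma+y_\gamma-y^*,\zeta)\ge(\mu,\zeta)-C\delta^{3/2}\gtrsim\delta .$$
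Since $\|\Delta\zeta\|\lesssim\delta^{-3/2}$, we obtain $\|u_\gamma-u^*\|\gtrsim\delta^{5/2}$. $\square$

The control constraint is responsible for this rate, even when it does not change the solution.

**Proposition 3.1.** *Let (A1) and (A2) hold. Let $\hat u_\gamma$ solve the regularized problem without control constraints. Then $\|\hat u_\gamma-u^*\|\gtrsim\gamma^{-1/2}$ for large $\gamma$.*

*Proof.* Let $\hat\lambda$ be the regularized multiplier, $e=S(\hat u_\gamma-u^*)$, and $X=\|\hat u_\gamma-u^*\|$. Then $X\to0$, and $X>0$ because $\hat\lambda\ne\lambda_0$. For $v\in W$,
$$\int v\,d(\hat\lambda-\lambda_0)=\alpha(\hat u_\gamma-u^*,\Delta v)-(e,v).$$

First take for $v$ a cutoff of $t/\rho$ which equals $1$ on $\Gamma$. The right-hand side is $O(X\rho^{-3/2})$. Choosing $\rho=CX^{2/3}$ with $C$ large gives $(\hat\lambda,v)\gtrsim1$, and thus $\|\hat\lambda\|\gtrsim X^{-1/3}$.

Next take $v=e$, which makes the right-hand side nonpositive. With the multiplicative trace inequality we find
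$$\varepsilon\|\hat\lambda\|^2\le(\hat\lambda,e)\le\int e^+\,d\lambda_0\lesssim\big(\|e^+\|_{L^2(K)}\|e^+\|_{H^1(\omega)}\big)^{1/2}\lesssim(\varepsilon\|\hat\lambda\|X)^{1/2}.$$
Hence $X\gtrsim\varepsilon\|\hat\lambda\|^3\gtrsim\varepsilon/X$. $\square$

## 4. Semismooth Newton method

We consider the primal-dual form of the method, in which state and adjoint state are independent unknowns.

**Algorithm 1** (one semismooth Newton step with parameter $\gamma$).

(i) Given $(y,p)\in W^2$, set $I=\{0<p<\alpha b\}$, $I_b=\{p\ge\alpha b\}$ and $A=\{y>\psi\}$.

(ii) Solve for $(y',p')\in W^2$ and $u'$:
$$-\Delta y'=u'=\alpha^{-1}\chi_Ip'+b\chi_{I_b},\qquad -\Delta p'=y_d-y'-\gamma\chi_A(y'-\psi).$$

Step (ii) is the optimality system of a strongly convex quadratic problem, so it has a unique solution. For regular pairs $I_b$ is empty.

**4.1. A uniform estimate for the linearized system.** The next lemma requires no smoothness of the active sets.

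**Lemma 4.1.** *Let $I,A\subset\Omega$ be measurable, with*
$$\{t\ge1/k\}\subset I\subset\{t>-1/k\},\qquad K\subset A\subset\{t<1/k\}.$$
*Let $(e,r)\in W^2$ satisfy*
$$-\alpha\Delta e=\chi_Ir+E_0+E_1,\qquad\Delta r=(1+\gamma\chi_A)e+F_0+F_1 .$$
*Here $E_i,F_i\in L^2(\Omega)$, $E_0=0$ for $t\le-2/k$, $F_0=0$ for $t\ge2/k$, and $E_1=F_1=0$ outside $T$. Then*
$$N(e,r)\lesssim M:=\|E_0\|+k^{-2}\|F_0\|+k^{1/2}\langle E_1\rangle+k^{-3/2}\langle F_1\rangle .$$

*Proof.* First let $E_1=F_1=0$, and put $X=\|r\|_{L^2(I)}+k^2\|e\|_{L^2(A)}$. The equations give $\|e\|_{H^2}+k^{-2}\|r\|_{H^2}\lesssim X+M$. By Proposition A.1 with $G=A$ and $G'=I$,
$$N(e,r)+k^2\|e\|_{L^2(\{t<2/k\})}+\|r\|_{L^2(\{t>-2/k\})}\lesssim X+M .$$
Testing the first equation with $r$ and the second with $\alpha e$ yields
$$\|r\|^2_{L^2(I)}+\alpha\|e\|^2+\alpha\gamma\|e\|^2_{L^2(A)}=-(E_0,r)-\alpha(F_0,e).$$
Thus $X^2\lesssim M(X+M)$, so $X\lesssim M$ and the claim follows.

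In the general case, let $\Phi$ be the fundamental solution of $-\Delta$ multiplied by a smooth cutoff in the unit disc. Then $-\Delta\Phi$ is the Dirac measure minus a function $\vartheta\in C_c^\infty(\{|x|<1\})$. Put $\Phi_k=\Phi(k\,\cdot)$ and $\vartheta_k=\vartheta(k\,\cdot)$.

For points $x,x'$ near $\Gamma$ with foot points $\sigma,\sigma'$, both $|\Phi_k(x-x')|$ and $|\vartheta_k(x-x')|$ are bounded by $\kappa(k|\sigma-\sigma'|)$. Here $\kappa(z)=C(1+|\log z|)\chi_{\{z<C\}}$. The function $\kappa(k|\cdot|)$ has $L^1$ norm $O(k^{-1})$ and $L^2$ norm $O(k^{-1/2})$.

Let $F$ vanish outside $T$, and let $v=\Phi_k*F$ or $v=\vartheta_k*F$. Then $v$ vanishes for $|t|\ge2/k$. Young's inequality on $\Gamma$ gives

$$k^{3/2}\|v\|+k[v]+k^{1/2}\|v\|_\infty\lesssim\langle F\rangle. \tag{4.1}$$

Set $e_1=\alpha^{-1}\Phi_k*E_1$ and $r_1=-\Phi_k*F_1$. By (4.1), $N(e_1,r_1)\lesssim M$. The pair $(e-e_1,r-r_1)$ solves the system with $E_1=F_1=0$ and with $E_0,F_0$ replaced by
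$$E_0'=E_0+\chi_Ir_1+k^2\vartheta_k*E_1,\qquad F_0'=F_0+(1+\gamma\chi_A)e_1+k^2\vartheta_k*F_1 .$$
These functions have the required supports, and (4.1) gives $\|E_0'\|+k^{-2}\|F_0'\|\lesssim M$. The first case applies. $\square$

**4.2. Convergence uniformly in the penalty parameter.**

**Theorem 4.1.** *Let (A1) and (A3) hold, and let $\Theta>1$. There are $\gamma_*$ and $C$ with the following property. Let $\gamma_0\ge\gamma_*$ and $1\le\gamma_n/\gamma_{n-1}\le\Theta$ for $n\geq1$. Start from $(y^0,p^0)=(y_{\gamma_0},p_{\gamma_0})$, and obtain $(y^n,u^n,p^n)$ from $(y^{n-1},p^{n-1})$ by one step of Algorithm 1 with parameter $\gamma_n$. Then*

$$\|u^n-u^*\|\le C\gamma_n^{-5/6}\qquad\text{for all }n\ge1. \tag{4.2}$$

*If $\gamma_n=\dots=\gamma_{n+j}=\gamma$ with $n,j\ge1$, then*

$$\|u^{n+j}-u_\gamma\|\le C\gamma^{-5/6}\,(C\gamma^{-1/6})^{j-1}. \tag{4.3}$$

*Proof.* Consider a step with parameter $\gamma$ from a $(\gamma/\theta,\Lambda)$-regular pair, where $1\le\theta\le\Theta$. For large $\gamma$ its sets $I$ and $A$ satisfy the assumptions of Lemma 4.1. By Lemma 3.1, the functions $e=y'-\tilde y$ and $r=p'-\tilde p_\theta$ solve the system of that lemma with
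$$\begin{gathered}E_0=\chi_D(\tilde p_\theta-\bar p)+(\chi_I-\chi_D)\tilde p_\theta+\alpha\varepsilon\Delta H,\qquad E_1=0,\\ F_0=-R_\theta,\qquad F_1=\gamma(\chi_A-\chi_{\tilde A_{\gamma/\theta}})(\tilde y-\psi).\end{gathered}$$

The set $I\,\triangle\,D$ lies in a strip of width $O(\gamma^{-7/12})$, on which $\tilde p_\theta=O(\gamma^{-7/12})$. These constants depend on $\Lambda$. The function $\gamma(\tilde y-\psi)$ is bounded on the support of $F_1$. From (3.3) and (3.4) we therefore obtain
$$M\le C\gamma^{-5/6}+C_\Lambda\big(\gamma^{-7/8}+\gamma^{-11/12}\big),$$
where $C$ does not depend on $\Lambda$.

For $\gamma\ge\gamma_*(\Lambda)$, Lemma 4.1 gives $N(e,r)\le C_1\gamma^{-5/6}$, with $C_1$ independent of $\Lambda$. Also $\Delta r=e$ near $\partial\Omega$. By Lemma 3.2, the new pair is $(\gamma,\Lambda_0)$-regular with $\Lambda_0$ independent of $\Lambda$. Furthermore,
$$\alpha(u'-u^*)=\chi_Ir+E_0-\alpha\varepsilon\Delta H,$$
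so $\|u'-u^*\|\lesssim\gamma^{-5/6}$. Now fix $\Lambda\ge\Lambda_0$ so large that Theorem 3.1 applies to the initial pair. Induction proves (4.2) and the regularity of all iterates.

For (4.3), put $e_i=y^{n+i}-y_\gamma$, $r_i=p^{n+i}-p_\gamma$, and
$$d_i=\gamma^{3/8}[e_i]+\gamma^{-7/24}[r_i].$$
The preceding step, Lemma 3.2 and Theorem 3.1 give $d_0\lesssim\gamma^{-5/6}$.

Let $I,A$ be the sets of the iterate $n+i$, and $I_\gamma,A_\gamma$ those of $(y_\gamma,p_\gamma)$. Then $(e_{i+1},r_{i+1})$ solves the system of Lemma 4.1 with $E_0=F_0=0$ and
$$E_1=(\chi_I-\chi_{I_\gamma})p_\gamma,\qquad F_1=\gamma(\chi_A-\chi_{A_\gamma})(y_\gamma-\psi).$$
We have $|E_1|\le|r_i|$ and $|F_1|\le\gamma|e_i|$. By (3.4), these functions are supported in strips of widths $O(\gamma^{-7/12})$ and $O(\gamma^{-5/12})$, respectively. Hence
$$M\lesssim\gamma^{-11/24}[r_i]+\gamma^{5/24}[e_i]=\gamma^{-1/6}d_i,\qquad\|E_1\|\lesssim\gamma^{-7/24}[r_i]\le d_i .$$
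Lemma 4.1 yields $d_{i+1}\lesssim\gamma^{-1/6}d_i$. It also gives
$$\alpha\|u^{n+i+1}-u_\gamma\|\le\|r_{i+1}\|_{L^2(I)}+\|E_1\|\lesssim d_i.$$
This proves (4.3). $\square$

*Remark 4.1.* For the schedule $\gamma_\ell=10^\ell$ of [9], and for large $\ell$, one linear solve per stage keeps the error at the order of the regularization error. Any tolerance $\gamma^{-q}$ in the subproblem is met after a number of steps bounded independently of $\gamma$.

Theorem 4.1 concerns the undiscretized primal-dual iteration. It does not cover the reduced iteration of [9, section 3], which recomputes the adjoint state from the control. The first test problem of [9] is posed on a square with a kinked state bound, so it also lies outside our hypotheses. We leave open whether the multipliers can diverge for constant $\psi$ when the contact set is irregular.

## Appendix A. Auxiliary result

We use the notation of section 3.

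**Proposition A.1.** *There is $c_0>0$ such that the following holds for large $k$. If $G,G'\subset\Omega$ are measurable and $|K\setminus G|+|D_k\setminus G'|\le c_0k^{-2}$, then for all $e,r\in H^2(\Omega)$,*
$$\begin{aligned}N(e,r)&+k^2\|e\|_{L^2(\{t<2/k\})}+\|r\|_{L^2(\{t>-2/k\})}\\&\lesssim\|e\|_{H^2}+k^2\|e\|_{L^2(G)}+\|r\|_{L^2(G')}+k^{-2}\|r\|_{H^2}.\end{aligned}$$

*Proof.* Let $B$ be a disc of radius $C/k$, and let $Q\subset B$ satisfy $|Q|\ge ck^{-2}$. We claim that

$$\|v\|_{L^\infty(B)}\lesssim k\|v\|_{L^2(Q)}+k^{-1}\|D^2v\|_{L^2(B)}\qquad\text{for }v\in H^2(B). \tag{A.1}$$

By scaling and the Sobolev and Poincaré inequalities, $v$ differs from an affine function by at most a multiple of the last term. For affine $v\neq0$, the set $\{|v|<\eta\|v\|_{L^\infty(B)}\}$ occupies a fraction $O(\eta)$ of $B$. Taking $\eta$ small proves (A.1).

Extend $e$ and $r$ boundedly to $H^2(\mathbb R^2)$. Cover $U=\{t<2/k\}$ by discs of radius $C/k$ with bounded overlap, each meeting $K$ in measure at least $2c_0k^{-2}$. Divide $\Gamma$ into arcs of length comparable to $1/k$. The cover can be chosen so that the part of $T$ over each arc lies in one disc. Apply (A.1) with $Q=B\cap G$, square, and sum over the discs. This gives
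$$\|e\|_{L^2(U)}+k^{-1/2}[e]+k^{-1}\|e\|_{L^\infty(U)}\lesssim\|e\|_{L^2(G)}+k^{-2}\|e\|_{H^2}.$$
The same argument applies to $r$, with $U=\{t>-2/k\}$ and with $D_k,G'$ in place of $K,G$.

The two weighted suprema in $N$ follow from $H^2(\Omega)\subset C^{0,3/4}(\bar\Omega)$ by comparison with a nearest point of $\Gamma$. $\square$
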